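# On the Optimal Convergence of Gossip Learning with $f$ Inaccessible Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip learning (GL) trains a model over direct links between devices, some of which may be inaccessible at any moment. If the gossip matrix has spectral gap $1/\chi$, the best possible number of communication rounds scales as $\sqrt\chi$ on a static network and as $\chi$ on a network that changes arbitrarily. We determine the cost of node inaccessibility alone. Suppose that at most $f$ of the $n$ nodes of a fixed network are inaccessible in each round, each for at most $\tau$ consecutive rounds, and that the others keep spectral gap $1/\chi$. For a global objective with condition number $\kappa$, the optimal worst-case number of rounds for first-order algorithms is
$$\Big(\tau+\chi^{\frac{f+1}{f+2}}+\sqrt\chi\,\log n\Big)\sqrt\kappa\,\log\frac1\varepsilon ,$$
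up to a factor polynomial in $f$. Thus the number of inaccessible nodes sets the exponent of $\chi$, whereas the duration is only additive. One inaccessible node at a time, absent for a single round, already raises the exponent from $1/2$ to $2/3$. Yet some acceleration survives for every fixed $f$, and a protocol that broadcasts one model-sized vector per node and round attains it. The same network factor is optimal for exact averaging and for non-convex objectives.

## I. Introduction

Gossip learning replaces the server of federated learning by exchanges between neighbors. This suits battery-powered wireless devices, such as agricultural drones and field sensors. For these devices the number of communication rounds is a main cost, and a node often loses its links for a while.

Liu et al. [1] asked how such inaccessible nodes affect convergence and which variants of GL could reduce the damage. They singled out three factors: the number of inaccessible nodes, the duration of inaccessibility, and the heterogeneity of the data. Their error bound grows with all three. It also contains a term that does not vanish with the learning rate, which they read as a permanent gap to the optimum. However, an upper bound for one algorithm does not tell us which losses are unavoidable.

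The known lower bounds do not settle this either. On a static network, acceleration reduces the network factor from $\chi$ to $\sqrt\chi$ [4]. On a time-varying network no acceleration is possible [6], even if only two edges change per round [8]. Those lower bounds keep rewiring the network. An outage only hides a few nodes of a network that otherwise stays the same.

We fix the underlying network, so that inaccessibility is the only source of change, and find the best rate that any first-order algorithm can guarantee. We make three contributions.

- We show that information spreads in $O(\chi^{(f+1)/(f+2)}+\sqrt\chi\log n)$ rounds for fixed $f$, and that both terms are necessary. The first is necessary even if every outage lasts one round and the network tolerates the loss of any $f$ nodes.
- We give a protocol that computes the exact average of all inputs within the same time plus $O(\tau)$. It does not need to know the topology.
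- We obtain matching upper and lower bounds for strongly convex and non-convex learning. Outages of bounded duration force no gap to the optimum, whatever the heterogeneity.

Table I lists the notation.

**Table I: Notation.**

| Notation | Definition |
|---|---|
| $F_i,\ F,\ w^*$ | Local objective, global objective, and minimizer of $F$ |
| $S_t$ | Set of inaccessible nodes in round $t$ |
| $f,\ \tau$ | Bounds on the number of inaccessible nodes and on the duration of an outage |
| $1/\chi$ | Lower bound on the spectral gap of the accessible nodes |
| $\bar f,\ \theta$ | $\bar f=f+1$ and $\theta=(f+1)/(f+2)$ |
| $\Phi$ | Network factor $\tau+\chi^\theta+\sqrt\chi\log n$ |

The constants $c,C>0$ and those in $O(\cdot)$ are absolute, unless $f$ is said to be fixed.

## II. Related Work

Gossip averaging was analyzed in [2] and applied to learning in [3]. Decentralized SGD converges on changing topologies [11], and gradient-push tolerates bounded outages [12]. Recent work treats the weighting of stale models [13] and permanent node failures [14].

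For static networks, Scaman et al. [4] showed that $\Theta(\sqrt{\chi\kappa}\log(1/\varepsilon))$ rounds are optimal; see also [5]. For time-varying networks, Kovalev et al. [6] showed that $\Theta(\chi\sqrt\kappa\log(1/\varepsilon))$ rounds are optimal. Yarmoshik and Klimenko [10] proved that a logarithm of the network size enters when only the global objective is well conditioned.

The closest work is that of Metelev et al. [7], who asked whether restricted changes permit acceleration. They proved a lower bound with factor $\chi^{d/(d+1)}$ when $12(d-1)$ edges are rewired per round, and suggested that intermediate exponents might be attainable. In their model this turned out to be false, since two edge changes per round already force the factor $\chi$ [8]. Acceleration is known when all graphs share a connected skeleton [7], under small Markovian changes [8], and when the network stays unchanged for long stretches [9]. None of these conditions holds here: the inaccessible set may change in every round and may visit every node. To our knowledge, no matching bounds were known for this setting.

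Broadcast under moving faults has been studied in distributed computing in terms of connectivity, diameter and tree packings [15], [16]. Recursive detours also appear in lower bounds for fault-tolerant shortest paths [17].

We borrow several tools. Testing the spectral gap against a distance function goes back to Alon and Milman [18]. The coding step is random linear network coding [19], used on dynamic networks in [20]. The hard objectives are due to Nesterov [21] and Carmon et al. [22], and we split them between two groups of nodes as in [4], [6], [23]. Schedules that follow the front of the information appear in [6]–[8]. The new ingredients are the multiscale bound of Proposition 1, the network of Proposition 2(a), and the reduction of averaging to a few coded tokens.

## III. Problem Setup and Assumptions

### A. Gossip Learning

Nodes $1,\dots,n$ minimize
$$F(w)=\frac1n\sum_{i=1}^nF_i(w),\qquad w\in\mathbb R^d,\tag{1}$$
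where only node $i$ knows the differentiable function $F_i$. The network is a symmetric doubly stochastic matrix $G=[g_{ij}]$. A pair $e=\{i,j\}$ of distinct nodes with $g_e:=g_{ij}>0$ is a *link*. Round $t$ has three steps.

1. **Local computation.** Every node, accessible or not, may evaluate its gradient any number of times.
2. **Outage.** A set $S_t$ of nodes is inaccessible. A link is *usable* if neither end is in $S_t$.
3. **Exchange.** Nodes exchange messages over the usable links and learn which of their links were usable.

**Definition 1** (as in [4], [6]). In a *first-order algorithm*, node $i$ has a memory $M_i$, a subspace of $\mathbb R^d$ that is initially $\{0\}$. Local computation adds $\nabla F_i(w)$ to $M_i$ for points $w\in M_i$. An exchange adds the memories of the neighbors across usable links. The output $w_i$ lies in $M_i$.

This class contains plain GL, gradient tracking, momentum, and every rule that reweights rejoining nodes. We ask: **(1) How fast does information spread when $f$ nodes are inaccessible? (2) Can the nodes obtain the true average in that time? (3) What is the best possible convergence rate?**

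### B. Assumptions and notation

Fix integers $f,\tau\ge1$ and a real number $\chi\ge1$.

**Definition 2.** A set $S$ of nodes is *admissible* if $|S|\le f$ and, for all $\varphi\in\mathbb R^n$,
$$\min_{y\in\mathbb R}\sum_{i\notin S}(\varphi_i-y)^2\le\chi\,\mathcal E_S(\varphi),\qquad \mathcal E_S(\varphi):=\sum_{\{i,j\}\cap S=\emptyset}g_{ij}(\varphi_i-\varphi_j)^2.\tag{2}$$

Inequality (2) says that the gossip matrix of the accessible nodes, with lost weights returned to the diagonal, satisfies $1-\lambda_2\ge1/\chi$.

**Assumption 1.** Every $S_t$ is admissible, and $n\ge2f+1$.

**Assumption 2.** No node is inaccessible in more than $\tau$ consecutive rounds.

**Assumption 3.** Each $F_i$ is convex, and $F$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

The condition $n\ge2f+1$ is needed, since otherwise two halves of the network could take turns and never meet. We speak of the *uniform case* when every $F_i$ satisfies the smoothness and convexity conditions imposed on $F$, as in [1].

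The schedule $(S_t)$ is otherwise arbitrary and may react to the algorithm. This differs from [1], where the durations are random. Our algorithms know the numerical parameters and the node identifiers, but neither $G$ nor the schedule. Our lower bounds hold even if both are known in advance.

## IV. Convergence Analysis

We first study how fast information moves, and then turn to averaging and learning.

### A. Information Spreading

**Definition 3.** *Flooding* from a set $I_0$ produces the sets $I_0\subseteq I_1\subseteq\cdots$, where $I_t$ consists of $I_{t-1}$ and all nodes joined to it by a link usable in round $t$. The nodes of $I_t$ are *informed*.

**Proposition 1.** *Let*
$$H=2\left\lceil600\bar f^4\chi^\theta+13\bar f^2\sqrt\chi\log_2n\right\rceil.$$
*Along any sequence of $H$ admissible sets, flooding from at least $f+1$ nodes informs all but at most $f$ nodes.*

Appendix A gives the proof.

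**Remark 1.** The exponent comes from a pigeonhole argument. We consider $f+1$ time scales, and each inaccessible node obstructs at most one of them in a given round. So some scale is often unobstructed, and at that scale the spectral gap forces the informed set to grow. The proposition does not use Assumption 2, and so it applies to any $H$ rounds, consecutive or not.

For the converse we need schedules that repeatedly delay information between two groups.

**Definition 4.** Let $P,Q$ be disjoint nonempty sets of nodes, and split time into phases of $\Lambda$ rounds. A network with a schedule is *$\Lambda$-slow* if two conditions hold. Flooding from $Q$ over the first $\Lambda-1$ rounds of an odd phase never reaches $P$. Flooding from $P$ over the first $\Lambda-1$ rounds of an even phase never reaches $Q$.

**Proposition 2.** *Let $n\ge\chi\ge900f^3$. In each of the following cases there is a $\Lambda$-slow instance with at most $n$ nodes that satisfies Assumptions 1 and 2.*

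*(a) $\Lambda\ge\chi^\theta/(1008f^3)$. Here all degrees are at most $6f$, every set of at most $f$ nodes is admissible, and every outage lasts one round.*

*(b) $\Lambda=\tau+1$.*

*(c) $\Lambda\ge c\sqrt\chi\log n$.*

*In (a) and (b), each of $P$ and $Q$ contains at least a third of the nodes.*

Appendix B gives the constructions. The network in (a) is a thick path with $f$ levels of shortcuts. The shortcuts give it a large spectral gap, but the schedule always disables those that the information is about to use.

### B. Exact Averaging

Suppose that node $i$ holds $x_i\in\mathbb R^d$. Flooding all inputs would need messages of $n$ vectors. The following protocol needs one. Put
$$T_0=H+2f(\tau+1),\qquad h=H+2f,\qquad K=1+f\bar fh .$$

1. **Tree ($T_0$ rounds).** Node 1 floods a signal. Each other node takes as its parent a neighbor from which it first hears the signal, and records its depth.
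2. **Collection ($h+\tau+1$ rounds).** Node $i$ starts with the pair $(x_i,1)$. In round $r\le h$, each node at depth $h-r+1$ hands its parent the sum of its own pair and the pairs it has received. If the link is unusable, the node is *late*, and it retries in each of the last $\tau+1$ rounds until it succeeds. Pairs received in these last rounds are not passed on. A node keeps no copy of what it has handed over. Finally, each node that still holds something adds it up into one *token*.
3. **Coded gossip ($T_0+3K+2f$ rounds).** In each round, every node broadcasts a linear combination of its own token, if any, and all packets it has received in this step. A header expresses the packet as a combination of tokens. A node that can solve for tokens whose last entries add up to $n$ obtains $\sum_ix_i$.
4. **Distribution ($T_0$ rounds).** The nodes that know the sum flood it.

The coefficients in step 3 are independent standard Gaussians, drawn once in advance.

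**Theorem 1.** *For almost every choice of coefficients, the protocol gives every node the exact average on every network and schedule satisfying Assumptions 1 and 2. It takes*
$$R=O(f\tau+f^2H)\le Cf^6\,\Phi$$
*rounds. In each round a node broadcasts at most one vector of $\mathbb R^d$ and $O(f^2H)$ scalars.*

*Conversely, if $n\ge\chi\ge900f^3$, every averaging protocol needs at least $cf^{-3}\Phi$ rounds on some instance with at most $n$ nodes. This includes nonlinear protocols with unlimited messages.*

Appendix C gives the proof.

### C. Optimal Rates under Node Inaccessibility

**Theorem 2.** *Let $n\ge\chi\ge900f^3$, $\kappa\ge100$ and $0<\varepsilon\le1/\kappa$. Let $T^*$ be the least number of rounds in which a first-order algorithm guarantees $\|w_i-w^*\|^2\le\varepsilon\|w^*\|^2$ at every node, on all instances with at most $n$ nodes that satisfy Assumptions 1–3. Then*
$$cf^{-3}\,\Phi\sqrt\kappa\log\frac1\varepsilon\ \le\ T^*\ \le\ Cf^{6}\,\Phi\sqrt\kappa\log\frac1\varepsilon,\qquad \Phi=\tau+\chi^{\frac{f+1}{f+2}}+\sqrt\chi\log n .$$
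*In the uniform case, the lower bound holds with $\tau+\chi^\theta$ in place of $\Phi$.*

**Theorem 3.** *Let $n\ge\chi\ge900f^3$. Replace Assumption 3 by the conditions that $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$, and require $\|\nabla F(w_i)\|\le\varepsilon$ at every node, where $\varepsilon^2\le cL\Delta$. Then the optimal number of rounds lies between $cf^{-3}\Phi L\Delta/\varepsilon^2$ and $Cf^6\Phi L\Delta/\varepsilon^2$. In the uniform case, the lower bound holds with $\tau+\chi^\theta$ in place of $\Phi$.*

Appendix D proves both theorems.

**Remark 2.** The exponents $2/3,\,3/4,\,4/5,\dots$ fill the range between the static exponent $1/2$ of [4] and the time-varying exponent $1$ of [6]. For $f=\lceil\log_2\chi\rceil$ and large $\chi$, the network factor is at least $c\chi/\log^3\chi$. So logarithmically many inaccessible nodes remove all polynomial acceleration.

**Remark 3.** In the uniform case the bounds match whenever $\log n\le\chi^{\theta-1/2}$, and in particular whenever $\log n\le\chi^{1/6}$. For larger $n$, we do not know whether the term $\sqrt\chi\log n$ is needed in that case.

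**Remark 4.** Suppose that each node draws one independent unbiased stochastic gradient per round, with variance at most $\sigma^2$. Alternating $R$ rounds of sampling with one run of the protocol gives all nodes the same estimate of $\nabla F$, with variance $v\le\sigma^2/(nR)$. Under Assumption 3, given $\Delta\ge F(0)-F(w^*)$ and $\delta\le\Delta/2$, the multistage method of [24] reaches expected suboptimality $\delta$ with $O(\sqrt\kappa\log(\Delta/\delta)+v/(\mu\delta))$ such estimates. The total is
$$O\Big(R\sqrt\kappa\log\frac\Delta\delta+\frac{\sigma^2}{n\mu\delta}\Big)$$
rounds. The statistical term keeps its linear speedup and does not depend on the outages.

### D. Practical Implications

*1) Limit simultaneous outages.* In the worst case, each further inaccessible node raises the exponent of $\chi$. By contrast, outages as long as $\chi^\theta$ rounds change the complexity only by a factor depending on $f$.

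*2) Test robustness against moving outages.* The network of Proposition 2(a) keeps its spectral gap after any $f$ nodes are removed. If those nodes stayed away, the others could use the static rate $\sqrt\chi$ among themselves. The slowdown arises because the outages move.

*3) Reweighting cannot remove the slowdown.* The drift correction and de-emphasis suggested in [1] are first-order algorithms, so the lower bounds apply to them. Bias, on the other hand, can be removed entirely: our upper bounds make no assumption on heterogeneity.

## V. Conclusion

We have determined, up to factors polynomial in $f$, the worst-case number of rounds needed to average and to learn when $f$ nodes may be inaccessible. The number of inaccessible nodes sets the network exponent to $(f+1)/(f+2)$, the duration adds a separate term, and heterogeneity causes no permanent gap.

The results are theoretical. The optimal protocol is heavier than plain gossip, since it uses identifiers, stored packets, coding headers and exact arithmetic. Whether an anonymous protocol with a few vectors of memory can reach the same exponent remains open.

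## Appendix

By (2), the accessible nodes form a connected graph in every round. This gives the following *growth rule*: flooding gains a node in every round in which some informed node and some uninformed node are both accessible.

### A. Proof of Proposition 1

The main step bounds the time in which the informed set doubles.

**Lemma 1.** *Let $D\ge1$ be an integer with $D^f\le\chi$, and let $V\ge256\bar f^4\chi/D$. If $|I_0|\ge V$, then along any admissible sequence, $|I_T|>\min\{2V,n/2\}$ for some $T\le13\bar f^2\sqrt{\chi D^f}$.*

*Proof.* Put
$$b=\left\lceil12\bar f^2\sqrt{\chi/D^f}\right\rceil,\qquad \ell_j=bD^{j-1}\quad(1\le j\le\bar f),\qquad T=\ell_{\bar f}=bD^f .$$
Since $D^f\le\chi$, this $T$ satisfies the stated bound. Suppose that $|I_T|\le\min\{2V,n/2\}$. Then $|I_T\setminus I_0|\le V$, and at least $n/2\ge V$ nodes lie outside $I_T$. Also $V\ge2f$, since $D\le\chi$.

Let $a(v)$ be the first $t\in\{0,\dots,T\}$ with $v\in I_t$, and let $a(v)=T+1$ if there is none. Write each link as $e=uv$ with $a(u)\le a(v)$. Its *waiting interval* is
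$$P_e=\{t:\ a(u)<t<a(v)\}.$$
If $t\in P_e$, then $S_t$ contains $u$ or $v$, since otherwise $v\in I_t$. The rows of $G$ sum to one, so
$$\sum_{e:\ t\in P_e}g_e\le f\qquad\text{for every }t.\tag{3}$$

*Step 1: choose a scale.* For each $j$, split $\{1,\dots,T\}$ into consecutive *$j$-blocks* of length $\ell_j$. These partitions are nested, and there is only one $\bar f$-block. For $s\in S_t$ with $1\le a(s)\le T$, the *level* of $(s,t)$ is the least $j$ such that $t$ and $a(s)$ lie in the same $j$-block.

Call round $t$ *$j$-free* if no pair $(s,t)$ with $s\in S_t$ has level $j$. There are $f+1$ levels and $|S_t|\le f$, so every round is $j$-free for some $j$. Fix $j$ such that the set $W$ of $j$-free rounds has $|W|\ge T/\bar f$.

*Step 2: links that wait inside a block.* The *guards* of a $j$-block $B$ are the nodes that are inaccessible in its first or last round. There are at most $2f$ of them. We claim that if $P_e$ meets $B$ and neither end of $e=uv$ is a guard of $B$, then
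$$|P_e\cap W|\le2\ell_j/D.\tag{4}$$

Indeed, the interval $P_e$ contains neither the first nor the last round of $B$. Hence $a(u),a(v)\in B$. For $t\in P_e\cap W$, take an end $s\in S_t$ of $e$. The level of $(s,t)$ is at most $j$, and it is not $j$ because $t\in W$. If $j=1$ this is impossible, so $P_e\cap W$ is empty. If $j\ge2$, then $t$ lies in the $(j-1)$-block of $a(u)$ or that of $a(v)$. This proves (4).

*Step 3: links at a guard.* To each node $s$ we assign at most $2f+2$ intervals with the following property. For every link $e$ at $s$ with $P_e\ne\emptyset$, one of these intervals contains $P_e$, and $e$ is unusable throughout that interval.

Let $Y^+$ be the maximal run of rounds $a(s)+1,a(s)+2,\dots$ in $\{1,\dots,T\}$ during which $s$ is inaccessible. It may be empty. Consider a link $e=sv$ with $a(s)<a(v)$ and $P_e\not\subseteq Y^+$. Then $P_e$ contains the round $t'=a(s)+|Y^+|+1$, in which $s$ is accessible. So $v\in S_{t'}$, and there are at most $f$ such links. Assign to $s$ the interval $Y^+$ and the waiting intervals of these links. The links $us$ with $a(u)<a(s)$ are treated symmetrically, using the maximal run that ends at $a(s)-1$.

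Cut each $j$-block at both ends of every interval assigned to one of its guards. This divides the block into at most $2f\cdot2(2f+2)+1\le8\bar f^2$ *pieces*. Each piece is contained in, or disjoint from, each of these intervals. So if $e$ has a guard of the block as an end and $P_e$ meets a piece $J$ of the block, then $e$ is unusable throughout $J$. Together with (4), this gives
$$x_e:=|P_e\cap W\cap J|\le2\ell_j/D\quad\text{for every link $e$ usable in some round of }J.\tag{5}$$

*Step 4: apply the spectral gap.* For a piece $J$, let $m_J=|W\cap J|$ and $N_J=|\{v:a(v)\in J\}|$. Define
$$\varphi_v=|\{t\in W\cap J:\ t\le a(v)\}|,$$
and apply (2) to $\varphi$ in any one round of $J$.

The function $\varphi$ equals $0$ on $I_0$ and $m_J$ outside $I_T$. Each of these two sets has at least $V-f\ge V/2$ accessible nodes. So the left side of (2) is at least $Vm_J^2/4$.

For $e=uv$ we have $0\le\varphi_v-\varphi_u\le\mathbf 1\{a(v)\in J\}+x_e$. Moreover $\sum_eg_e\mathbf 1\{a(v)\in J\}\le N_J$, and $\sum_eg_ex_e\le fm_J$ by (3). Using (5) on the usable links, we obtain
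$$\frac{Vm_J^2}{4\chi}\le2N_J+\frac{4f\ell_j}{D}\,m_J.\tag{6}$$

There are at most $8\bar f^2T/\ell_j$ pieces in total, and $\sum_Jm_J=|W|\ge T/\bar f$. By Cauchy–Schwarz, $\sum_Jm_J^2\ge|W|\ell_j/(8\bar f^3)$. Also $\sum_JN_J\le V$. Summing (6) and using $1/D\le V/(256\bar f^4\chi)$ gives
$$\frac{V|W|\ell_j}{32\bar f^3\chi}\le2V+\frac{4f\ell_j|W|}{D}\le2V+\frac{V|W|\ell_j}{64\bar f^3\chi}.$$
Thus $|W|\ell_j\le128\bar f^3\chi$. But $|W|\ell_j\ge Tb/\bar f=b^2D^f/\bar f\ge144\bar f^3\chi$, a contradiction. ∎

*Proof of Proposition 1.* We first show that more than $n/2$ nodes are informed within $H/2$ rounds. Put
$$D_0=\lfloor\chi^{1/(f+2)}\rfloor,\qquad V_0=256\bar f^4\chi/D_0\le512\bar f^4\chi^\theta .$$
While $f+1\le|I_t|\le n/2$, the growth rule applies in every round. So within $V_0$ rounds, the informed set has at least $V_0$ nodes or more than $n/2$ nodes.

Now apply Lemma 1 with $V_i=2^iV_0$ and $D_i=\lceil2^{-i}D_0\rceil$ for $i=0,1,\dots$, until more than $n/2$ nodes are informed. This takes at most $\log_2n$ applications. If $D_i\ge2$, then $D_i\le\min\{D_0,2^{1-i}D_0\}$, and so $D_i^{f/2}\le2^{(1-i)/2}D_0^{f/2}$. Therefore
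$$\sum_iD_i^{f/2}\le5D_0^{f/2}+\log_2n\le5\chi^{\theta-1/2}+\log_2n .$$
The total time is at most $512\bar f^4\chi^\theta+65\bar f^2\chi^\theta+13\bar f^2\sqrt\chi\log_2n\le H/2$.

Suppose that the set $U$ of nodes outside $I_H$ has at least $f+1$ elements. Flood from $U$ along the reversed sequence $S_H,\dots,S_{H/2+1}$. By the first part, this reaches more than $n/2$ nodes, and hence a node of $I_{H/2}$. Reversing the path to that node shows that a node of $U$ is informed by round $H$, a contradiction. ∎

### B. Proof of Proposition 2

In each construction, the diagonal of $G$ completes the row sums to one.

**(a)** *The network.* Let $x=(\chi/(168f^3))^\theta$, so that $x\ge3$. Put
$$\Lambda=\lfloor x/3\rfloor\ge\frac{\chi^\theta}{1008f^3},\qquad N=3\Lambda,\qquad D=\lceil N^{1/\bar f}\rceil .$$
Then $2\le D\le2N^{1/\bar f}$. The nodes are the pairs $(z,l)$, with *column* $z\in\{0,\dots,N-1\}$ and *label* $l\in\{1,\dots,2f\}$. Their number $2fN$ lies between $2f+1$ and $\chi$.

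Join any two nodes in the same column or in adjacent columns. For $1\le j\le f$ and every integer $m\ge0$ with $(m+1)D^j<N$, add a *shortcut of level $j$* between $(mD^j,2j-1)$ and $((m+1)D^j,2j)$. Each node is an end of at most one shortcut, so all degrees are at most $6f$. Give every link weight $1/(7f)$.

*Admissibility.* Let $S$ be any set of at most $f$ nodes. Every column keeps an accessible node, and at most $f$ shortcuts are unusable.

Call a move from column $mD^j$ to column $(m+1)D^j$ a *hop of level $j$*, for $0\le j\le f$. Since $N\le D^{f+1}$, the base-$D$ expansion of $z$ gives an increasing route from column $0$ to column $z$ with at most $(f+1)(D-1)$ hops. Whenever a hop of level $j\ge1$ has an unusable shortcut, replace it by $D$ hops of level $j-1$. Each unusable shortcut is replaced at most once, because later hops within its span have lower levels. Hops of level $0$ are always possible. The final route therefore has at most $(2f+1)(D-1)$ hops.

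Each hop needs at most one additional link inside a column, and one more link may be needed at the end. So every accessible node $i$ has a path of at most $6fD$ usable links to a fixed accessible node $o$ of column $0$. By Cauchy–Schwarz, $(\varphi_i-\varphi_o)^2\le6fD\cdot7f\,\mathcal E_S(\varphi)$. Summing over $i$ gives
$$\sum_{i\notin S}(\varphi_i-\varphi_o)^2\le84f^3ND\,\mathcal E_S(\varphi)\le168f^3N^{1/\theta}\,\mathcal E_S(\varphi)\le\chi\,\mathcal E_S(\varphi).$$

*The schedule.* Let $P$ consist of the first $\Lambda$ columns and $Q$ of the last $\Lambda$. In the $r$-th round of a phase, place a wall between columns $z$ and $z+1$, where $z=\Lambda-2+r$ in even phases and $z=2\Lambda-r$ in odd phases.

At most one shortcut of each level crosses the wall. In round $t$, let $S_t$ contain, for each such shortcut, the end whose label has the parity of $t$. Then $|S_t|\le f$, and no node is inaccessible twice in a row.

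The only usable links across the wall join columns $z$ and $z+1$. By induction, after $r\le\Lambda$ rounds of an even phase, the flood from $P$ lies in the columns up to $\Lambda-1+r$. So it misses $Q$. After $r\le\Lambda$ rounds of an odd phase, the flood from $Q$ lies in the columns from $2\Lambda-r$ on. So it misses $P$.

**(b)** Take $2f+1$ nodes with all $g_{ij}=1/(2f+1)$. Any $m\ge f+1$ of them have spectral gap $m/(2f+1)\ge1/2$. Let $P$ and $Q$ be disjoint sets of $f$ nodes each. Put $S_t=\emptyset$ if $\tau+1$ divides $t$, and $S_t=P$ otherwise. This instance is $(\tau+1)$-slow.

**(c)** This construction has no outages. Put $b=\lfloor\sqrt{\chi/56}\rfloor$, $M=\lfloor\frac12\log_2n\rfloor$ and $\Lambda=bM-1$. Take layers $r=0,\dots,\Lambda$ of sizes $m_r=2^{\lfloor r/b\rfloor}$. The number of nodes is at least $b\ge4f$ and at most $b2^M\le n$. Join layers $r$ and $r+1$ completely, with weights $1/(4m_{r+1})$.

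Let $y_r$ and $v_r$ be the mean and variance of $\varphi$ on layer $r$, and let $\delta_r=y_{r+1}-y_r$. Then
$$\mathcal E:=\mathcal E_\emptyset(\varphi)=\frac14\sum_{r<\Lambda}m_r\left(\delta_r^2+v_r+v_{r+1}\right).$$
In particular $\sum_rm_rv_r\le8\mathcal E$. Since $m_r/m_{r+k}\le2^{-\lfloor k/b\rfloor}$,
$$\sqrt{m_r}\,|y_r-y_\Lambda|\le\sum_{0\le k<\Lambda-r}2^{-\lfloor k/b\rfloor/2}\sqrt{m_{r+k}}\,|\delta_{r+k}| .$$
The kernel $2^{-\lfloor k/b\rfloor/2}$ has sum at most $\sqrt{12}\,b$. Young's convolution inequality gives $\sum_rm_r(y_r-y_\Lambda)^2\le48b^2\mathcal E$. Hence $\sum_i(\varphi_i-y_\Lambda)^2\le56b^2\mathcal E\le\chi\mathcal E$, and the empty set is admissible.

Let $P$ be the first layer and $Q$ the last. They are at distance $\Lambda\ge c\sqrt\chi\log n$, so the instance is $\Lambda$-slow. ∎

### C. Proof of Theorem 1

*Steps 1 and 4.* While between $1$ and $f$ nodes are informed, some uninformed node is accessible in every round, because $n\ge2f+1$. By Assumption 2 and the growth rule, every window of $\tau+1$ rounds then adds a node. The same holds while between $1$ and $f$ nodes are uninformed.

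Together with Proposition 1, this shows that flooding from one node informs all nodes within $T_0$ rounds. The informed set grows in at most $f+H+f=h$ of these rounds, so the tree has depth at most $h$.

*Step 2.* The total of all held pairs never changes. So the tokens add up to $(\sum_ix_i,n)$, and each has a positive last entry. This justifies the test in step 3.

We next count the tokens. If a node becomes late in round $r$, then it or its parent is in $S_r$. A node of $S_r$ accounts for at most one such parent: itself if its depth is $h-r$, and its own parent if its depth is $h-r+1$. Hence the late nodes have at most $fh$ distinct parents.

Each of these parents is accessible in one of the last $\tau+1$ rounds. After that round, at most $f$ of its children have not succeeded. Tokens are held only by the root, by these parents, and by their unsuccessful children. So the number $k$ of tokens satisfies $k\le1+fh+f^2h=K$.

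*Step 3.* Divide this step into three periods, of lengths $2f(\tau+1)$, $H+K$ and $2(K+f)$. Since $f<n/2$, some node $o$ is accessible in at least $K+f$ rounds of the third period. We show that $o$ recovers all tokens.

Form an acyclic directed graph whose vertices are the $k$ tokens and the transmissions $(v,t)$, one for each node and round. Draw an arc to $(v,t)$ from the token of $v$, if there is one, and from every transmission that $v$ received before round $t$. Let $Z$ consist of the transmissions received by $o$ and the token of $o$, if there is one. We claim that there are $k$ vertex-disjoint paths from the tokens to $Z$.

Otherwise, by Menger's theorem, a set $X$ of at most $k-1$ vertices meets all such paths. Let $k'\ge1$ be the number of tokens outside $X$. Then $X$ contains at most $k'-1$ transmissions. Call a round *clean* if $X$ contains no transmission of that round. At most $k'-1<K$ rounds are not clean.

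Flood from the $k'$ holders of the tokens outside $X$, using clean rounds only.

- After the first period, at least $f+1$ nodes are informed. This is immediate if $k'\ge f+1$. Otherwise, at least $f$ of the $2f$ windows of length $\tau+1$ are entirely clean. Each of them adds a node as long as at most $f$ nodes are informed.
- The second period has at least $H$ clean rounds. By Proposition 1, at most $f$ nodes are uninformed at its end.
- The third period has at least $f$ clean rounds in which $o$ is accessible. As long as $o$ is uninformed, each of them adds a node, by the growth rule. So $o$ becomes informed.

Tracing the flood back from $o$ gives a path from a token to $Z$ that avoids $X$. This contradiction proves the claim.

The headers at the ends of the $k$ disjoint paths form a $k\times k$ matrix, whose determinant is a polynomial in the coding coefficients. Let each transmission on a path copy its predecessor, and set all other coefficients to zero. The determinant is then $\pm1$, so the polynomial is not zero.

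There are finitely many possibilities for the set of token holders and the sequence of usable links. So, with probability one, the coefficients avoid the zeros of all these polynomials at once. Node $o$ then solves for all tokens, even if the schedule was chosen with knowledge of the coefficients.

*Cost.* The four steps take $O(T_0+K)=O(f\tau+f^2H)$ rounds. A header lists at most $K$ identifiers and $K$ coefficients.

*Lower bound.* Choose the instance of Proposition 2 with the largest $\Lambda$, so that $\Lambda\ge cf^{-3}\Phi$. After fewer than $\Lambda$ rounds, the state of a node in $P$ does not depend on the inputs in $Q$. It therefore cannot determine the average. ∎

### D. Proofs of Theorems 2 and 3

*Upper bounds.* If all nodes hold the same point $w$, one run of the protocol gives them all $\nabla F(w)$. The protocol forms only linear combinations of its inputs. So the nodes can jointly run any centralized gradient method, at $R$ rounds per gradient, and the result is a first-order algorithm.

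After $k$ steps from $0$, Nesterov's method satisfies [21, Section 2.2]
$$F(w^k)-F(w^*)\le\frac{L+\mu}2\left(1-\kappa^{-1/2}\right)^k\|w^*\|^2 .$$
By strong convexity, $k=\lceil\sqrt\kappa\ln((\kappa+1)/\varepsilon)\rceil=O(\sqrt\kappa\log(1/\varepsilon))$ steps suffice for Theorem 2.

For Theorem 3, a gradient step of size $1/L$ decreases $F$ by at least $\|\nabla F\|^2/(2L)$. So a gradient of norm at most $\varepsilon$ is seen within $2L\Delta/\varepsilon^2+1$ evaluations.

*Progress on a slow instance.* Let $E_m$ be the span of the first $m$ coordinate vectors, with $E_m=\mathbb R^d$ for $m\ge d$. Call functions $\psi_1,\psi_2,\dots$ a *chain* if $\nabla\psi_r$ maps $E_m$ into $E_m$ whenever $r\ne m+1$.

Take a $\Lambda$-slow instance with $n'$ nodes. For $\alpha\ge0$ and $\beta>0$, define
$$F_i(w)=\frac\alpha2\|w\|^2+\begin{cases}\beta\,\frac{n'}{|P|}\sum_{r\text{ odd}}\psi_r(w),&i\in P,\\[2pt] \beta\,\frac{n'}{|Q|}\sum_{r\text{ even}}\psi_r(w),&i\in Q,\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{7}$$
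Then $F=\frac\alpha2\|w\|^2+\beta\sum_r\psi_r$. We claim that
$$\text{every output after $T$ rounds lies in $E_m$, where } m=\lfloor T/\Lambda\rfloor+2.\tag{8}$$

We show by induction that all memories lie in $E_p$ at the start of phase $p$, and in $E_{p+1}$ throughout that phase. Let $p$ be odd; the even case is symmetric. Gradients of nodes outside $Q$ preserve $E_p$, and gradients of nodes outside $P$ preserve $E_{p+1}$.

Consider the flood from $Q$ that starts with the phase. Before the last exchange of the phase, a node that the flood has not reached stays in $E_p$. A node that it has reached is outside $P$, and so stays in $E_{p+1}$. The last exchange only adds subspaces of $E_{p+1}$. This completes the induction. Since round $T+1$ belongs to phase $\lfloor T/\Lambda\rfloor+1$, (8) follows.

*Lower bound in Theorem 2.* Here $w_r$ denotes the $r$-th coordinate of $w$, and $w_0:=1$. Let $\alpha=\mu$ and $\beta=(L-\mu)/6$. Define $q\in(0,1)$ by $(1-q)^2/q=\mu/\beta$, and choose $d$ with $q^{2d}\le\varepsilon$. Use the chain
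$$\psi_r=\tfrac12(w_r-w_{r-1})^2\quad(1\le r\le d),\qquad\psi_{d+1}=\tfrac12(1-q)w_d^2 .$$
Terms of equal parity involve disjoint coordinates, so their sum is convex and $2$-smooth. Thus $F$ satisfies Assumption 3. If $|P|,|Q|\ge n'/3$, then every $F_i$ is $\mu$-strongly convex and $L$-smooth, since $\mu+6\beta=L$.

Substitution in $\nabla F=0$ shows that $w_r^*=q^r$. Every $w\in E_m$ therefore satisfies
$$\|w-w^*\|^2\ge(q^{2m}-q^{2d})\|w^*\|^2,$$
so the required accuracy forces $q^{2m}\le2\varepsilon$. Moreover,
$$\ln^2(1/q)\le\frac{(1-q)^2}q=\frac6{\kappa-1}\le\frac{16}\kappa .$$
Hence $m\ge\frac{\sqrt\kappa}8\ln\frac1{2\varepsilon}\ge4$. By (8),
$$T\ge\Lambda(m-2)\ge\frac{\Lambda m}2\ge\frac{\Lambda\sqrt\kappa}{32}\ln\frac1\varepsilon .$$
Taking the largest $\Lambda$ in Proposition 2 proves the lower bound. For the uniform case, use only (a) and (b).

*Lower bound in Theorem 3.* We use the function of [22, Lemmas 1–3]. There is an absolute constant $C_0$ such that, for every $d$, there are functions $u_1,\dots,u_d$ on $\mathbb R^d$ with the following properties.

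- Each $u_r$ depends only on $(w_{r-1},w_r)$ and is $C_0$-smooth.
- For $r\ge2$, $\nabla u_r(w)=0$ whenever $w_{r-1}=0$.
- The sum $u=\sum_ru_r$ satisfies $u(0)-\inf u\le12d$, and $\|\nabla u(w)\|>1$ whenever $w_d=0$.

In (7), take $\alpha=0$, $\beta=L/(3C_0)$ and $\psi_r(w)=\lambda^2u_r(w/\lambda)$, where
$$\lambda=\frac\varepsilon\beta,\qquad d=\left\lfloor\frac{L\Delta}{36C_0\varepsilon^2}\right\rfloor .$$
These functions form a chain. The function $F$ is $L$-smooth, and so is every $F_i$ if $|P|,|Q|\ge n'/3$. Also $F(0)-\inf F\le12d\beta\lambda^2\le\Delta$, and $\|\nabla F\|>\varepsilon$ on $E_{d-1}$.

By (8), $T\ge\Lambda(d-2)$. If $\varepsilon^2\le L\Delta/(144C_0)$, then $d\ge4$, and so $T\ge c\Lambda L\Delta/\varepsilon^2$. Choosing $\Lambda$ as before completes the proof. ∎
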